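\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{{\bf The price of the general bulk service rule in a batch-size-dependent service queue with correlated arrivals:} D-$MAP/D_n^{(a,b)}/1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Batch servers are usually modeled under the general bulk service $(a,b)$ rule. We determine how much delay this rule can cost when arrivals are correlated and the service time depends on the batch size. A batch of size $n$ takes a deterministic time $S_n$, with $S_n$ non-decreasing and $S_n/n$ non-increasing. We define an explicit index $\Gamma_b$ of the service times. The worst ratio, over all arrival sequences, of the mean sojourn time under the $(1,b)$ rule to that of the best schedule equals $\Gamma_b$ up to absolute constant factors. Every deterministic policy that cannot see the future has a worst ratio of order at least $\Gamma_{\lfloor 4b/5\rfloor}$. For $b=\infty$, even randomized policies improve on the worst ratio of the rule by at most an absolute constant factor. The index is at most $3$ if $S_n/n$ is convex in $n$, but it can be of order $b$ for concave $S_n$. For integer service times with $S_1\ge b$, a periodic discrete-time Markovian arrival process causes a loss of order $\Gamma_b$ in steady state for every threshold $a$. The upper bound extends to negative binomial service times with a common success probability.

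\vspace{.2cm}
\noindent{\bf Keywords:} Batch-size dependent, Competitive ratio, General bulk service, Markovian arrival process, Optimal control, Sojourn time.

\section{Introduction}
Servers that process customers in groups arise in manufacturing, group testing, packet transmission and neural network inference. Their standard model is the general bulk service rule of Neuts \cite{neuts}: the server waits for $a$ customers and then takes as many as it can, up to its capacity $b$. Deb and Serfozo \cite{deb} showed that a rule of this kind is optimal when arrivals are Poisson and the service time does not depend on the batch size. In applications both assumptions often fail. Claeys et al.\ \cite{claeys} and Gupta et al.\ \cite{gupta} therefore analyzed the rule with batch-size-dependent service and a discrete-time Markovian arrival process (D-$MAP$) or its batch version, and the latter obtained the joint distribution of queue and server content. These works evaluate the rule, but do not say whether it remains a good way to run the server.

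For Poisson arrivals and service times affine in the batch size, Inoue \cite{inoue} bounded the mean delay of the $(1,\infty)$ rule; see also Takine \cite{takine}. Xu et al.\ \cite{xu} computed approximately optimal policies for Poisson arrivals and size-dependent service. Guarantees for arbitrary arrivals come from online scheduling. Gfeller et al.\ \cite{gfeller} proved that the $(1,\infty)$ rule is within a factor $2$ of the best schedule for affine service times. Hertrich et al.\ \cite{hertrich} and Christou et al.\ \cite{christou} proved the same factor for constant service times and finite $b$, together with lower bounds. Bhimaraju et al.\ \cite{bhim} obtained a constant factor for all monotone subadditive batch costs, but in their model a batch does not keep the server from starting the next one. To our knowledge, general size-dependent service times have not been treated under arbitrary arrivals.

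In this paper we treat all deterministic service times $S_n$ such that $S_n$ is non-decreasing and $S_n/n$ is non-increasing; these are the conditions placed on the mean service times in \cite{xu}. The earlier results suggest that the loss is always a constant factor. This is false, even for concave $S_n$. We show that the worst-case loss of the $(1,b)$ rule is given, up to absolute constants, by an explicit index $\Gamma_b$, which can be bounded, of order $\sqrt b$, or of order $b$. We also show that the loss is largely unavoidable without knowledge of future arrivals. Every deterministic policy loses a factor of order at least $\Gamma_{\lfloor4b/5\rfloor}$, and for $b=\infty$ every randomized policy loses a factor of order at least $\Gamma_\infty$. The constants are not optimized, and we do not recover the factor $2$ in the two known cases.

Two ideas are borrowed. Tracking how far the rule lags behind another schedule goes back to \cite{gfeller}. Forcing a policy to fall behind, and then sending a long stream of customers, is a standard device for lower bounds and is used in \cite{christou}. In those papers the lag is comparable to the shortest service time. Here it can be built up in small steps with large batches and then imposed on customers who could have been served in small ones. The index measures the balance between these two effects.

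Section \ref{s2} describes the model and defines the index. Section \ref{s3} proves the upper bound and Section \ref{s4} the lower bounds. Section \ref{s5} transfers them to the steady state. Special cases and examples are given in Sections \ref{s6} and \ref{s7}, before the conclusion.

\section{Model description, assumptions and notations}\label{s2}
\begin{itemize}
\item \textbf{Arrival process:} An \emph{input} is a finite list of arrival epochs $a_1\le a_2\le\cdots$. A customer who arrives at time $t$ may join a batch that starts at $t$. The buffer is infinite. Infinite arrival sequences are considered in Section \ref{s5}.
\item \textbf{Service process:} There is one server, of capacity $b\le\infty$. A batch of size $n$ occupies it without interruption for a time $S_n$, and its members leave together. Put $S_0=0$, and let $p_n=S_n/n$ be the time per customer. Throughout the paper,
\begin{equation}\label{ass}
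0<S_1\le S_2\le\cdots,\qquad p_1\ge p_2\ge\cdots.
\end{equation}
In particular $S$ is subadditive. Times may be real. If the $S_n$ are integers, the inputs in Section \ref{s4} have integer epochs, so our bounds also hold in slotted time.
\item \textbf{Service rule:} A \emph{schedule} is any feasible choice of batches and starting times. A \emph{policy} makes its decisions at time $t$ from the arrivals up to $t$, and from independent random bits if it is randomized. Under the $(a,b)$ rule, a free server with $q\ge a$ waiting customers starts $\min(q,b)$ of them. Relabeling customers does not change the total sojourn time, so we take service to be in order of arrival. By (\ref{ass}), a schedule remains feasible, with the same starting times, if some customers are deleted.
\item \textbf{Performance measure:} Let $F^\pi$ be the total sojourn time under $\pi$, and $F^*$ its minimum over all schedules. The \emph{worst ratio} of $\pi$ is $\RR(\pi)=\sup E[F^\pi]/F^*$, the supremum being over all inputs.
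\end{itemize}
Let $P(y)=\inf\{p_n:S_n\le y\}$, with $\inf\emptyset=\infty$. This is the best time per customer among batches that last at most $y$. It is non-increasing, with $P(y)\ge p_n$ for $y<S_n$ and $P(y)\le p_n$ for $y\ge S_n$. For $K\ge1$ define
\[
v_K(y)=\frac{y}{P(y/K)-P(y)}\quad(y\ge KS_1),\qquad V_K(y)=\int_0^y v_K(t)\,dt,
\]
where $y/0=\infty$ and $v_K(y)=0$ for $y<KS_1$. The function $v_K$ is non-increasing in $K$. For $1/K\le\theta\le1$ we have $v_{\theta K}(\theta y)\ge\theta v_K(y)$, and hence
\begin{equation}\label{scale}
V_{\theta K}(\theta y)\ge\theta^2V_K(y).
\end{equation}
For $\beta\le b$, the \emph{index} $\Gamma_\beta$ is the least integer $K\ge2$ such that
\begin{equation}\label{index}
\int_Jv_K(y)\,dy\le KmS_m\quad
\begin{array}{l}\text{for all batch sizes }x<m\le\beta\text{ and all intervals}\\ J\subset[0,S_x]\text{ of length }|J|\le x(p_x-p_m).\end{array}
\end{equation}
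It is $\infty$ if there is no such $K$. For $2\le b<\infty$ we have $\Gamma_b\le b$, because $S_b\le bS_1$.

The meaning of (\ref{index}) is as follows. Serving $x$ customers by themselves, rather than inside a batch of size $m$, creates a lag of $x(p_x-p_m)$. A schedule that uses the larger batch pays at least $mS_m$ in sojourn time. The quantity $v_K(y)$ is, roughly, the delay suffered per unit of lag recovered by a server that is $y$ behind a schedule whose batches last $y/K$.

\section{Analysis of the $(1,b)$ rule}\label{s3}
Fix an input and an arbitrary \emph{reference schedule}. For use in Section \ref{s6} we let a reference batch of size $m$ last $(1+\eps)S_m$, where $\eps\ge0$.

In the reference schedule, let customer $j$ be in a batch of size $m_j$, leave at $C_j$, and have sojourn time $f_j\ge(1+\eps)S_{m_j}$. If $j$ is the $i$th member of a reference batch that starts at $T$, put $c_j=T+(i-1)(1+\eps)p_{m_j}$. Then $c_j\ge a_j$, and both $c_{j+1}$ and $C_j$ are at least $c_j+(1+\eps)p_{m_j}$.

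Let the $k$th batch $I_k$ of the $(1,b)$ rule have first customer $j_k$, starting time $t_k$, size $n_k$ and duration $s_k=S_{n_k}$. We use only two properties of the rule. It does not idle while a customer waits, and a batch with $n_k<b$ leaves behind nobody who arrived strictly before $t_k$. Define
\[
L_k=(t_k-c_{j_k})^+,\qquad \Delta_k=\sum_{j\in I_k}\big(p_{n_k}-(1+\eps)p_{m_j}\big),\qquad F_k=\sum_{j\in I_k}f_j,
\]
and $F=\sum_kF_k$. Then $L_1=0$. We put $L_{k+1}=0$ if $I_k$ is the last batch.

\subsection{Recursion for the lag}
\begin{lemma}\label{l1}
$L_{k+1}\le\min\{s_k,\ (L_k+\Delta_k)^+\}$.
\end{lemma}
\begin{proof}
If the server idles after $I_k$, then $t_{k+1}=a_{j_{k+1}}$ and $L_{k+1}=0$. Otherwise $t_{k+1}=t_k+n_kp_{n_k}$, and summing the increments of $c_j$ gives the second bound. If $n_k<b$, then $c_{j_{k+1}}\ge a_{j_{k+1}}\ge t_k$, which gives the first. If $n_k=b$, then $\Delta_k\le0$, so $L_{k+1}\le L_k\le S_b$ by induction.
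\end{proof}

\begin{lemma}\label{l2}
We have $F_k\ge n_k\big((s_k-L_k)^+\big)^2/(2s_k)$, and
\begin{equation}\label{master}
F^{(1,b)}\le5F+\frac{15}{4}\sum_kn_kL_{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
Write $n,s,L$ for $n_k,s_k,L_k$. For $j\in I_k$ we have $a_j\le t_k$ and
\begin{equation}\label{dep}
C_j\ge t_k-L+\sum_{l=j_k}^jp_{m_l}.
\end{equation}
Fix a size $x$. The $i$th member of $I_k$ with $m_j<x$ has $f_j\ge ip_x-L$, and the members with $m_j\ge x$ have $f_j\ge S_x$. Hence
\[
F_k\ge\sum_{i=1}^n\min\{S_x,(ip_x-L)^+\}.
\]
Taking $x=n$ and comparing with an integral gives the first claim. For $k\ge2$ take $x=n_{k-1}$. Since $L\le S_x$, the $i$th term is at least $L\min\{1,(i/x-1)^+\}$. Therefore
\begin{equation}\label{shift}
n_kL_k\le F_k+\tfrac32n_{k-1}L_k.
\end{equation}
Let $\alpha n$ members of $I_k$ have $m_j<n$, and let $G_k$ be the total sojourn time of $I_k$ under the rule. By (\ref{dep}),
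\[
G_k-F_k\le nL+ns(1-\alpha^2/2),\qquad F_k+nL\ge ns(1-\alpha+\alpha^2/2).
\]
As $1-\alpha^2/2\le\frac32(1-\alpha+\alpha^2/2)$, we get $G_k\le\frac52(F_k+nL)$. Summing over $k$ and using (\ref{shift}) gives (\ref{master}).
\end{proof}

\subsection{Upper bound on the sojourn time}
\begin{theorem}\label{t1}
Under (\ref{ass}), every input satisfies $F^{(1,b)}\le750\,\Gamma_bF^*$.
\end{theorem}
\begin{proof}
Let $\eps=0$ and $K=\Gamma_b<\infty$. Write $\Delta_k=\Delta'_k-\Delta''_k$, where $\Delta_k'$ is the sum of the positive terms. Put $\Phi(L)=V_K(L/2)$ and
\[
U_k=\int_{(L_{k+1}-\Delta'_k)^+/2}^{L_{k+1}/2}v_K,\qquad E_k=\int_{(L_k-\Delta''_k)^+/2}^{L_k/2}v_K.
\]
Lemma \ref{l1} gives $(L_{k+1}-\Delta'_k)^+\le(L_k-\Delta''_k)^+$, so
\begin{equation}\label{pot}
\Phi(L_{k+1})+E_k\le\Phi(L_k)+U_k.
\end{equation}

\emph{Increases of $\Phi$.} Suppose $U_k>0$, and let $m>n_k$ be the size of a largest reference batch that meets $I_k$. Since $L_{k+1}\le S_{n_k}$ and $\Delta'_k\le n_k(p_{n_k}-p_m)$, condition (\ref{index}) gives $U_k\le KmS_m$. Charge $U_k$ to that reference batch, and let $T$ be its starting time.

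As $L_{k+1}>0$, we have $t_{k+1}>c_{j_{k+1}}\ge T$. So at most one charging $k$ has $t_k\le T$. If $t_k>T$, then $I_k$ contains the last member of the reference batch, because $n_k<b$. This too holds for at most one $k$. Each reference batch is thus charged at most twice. By (\ref{pot}), all $\Phi(L_k)$ are finite and
\begin{equation}\label{budget}
\sum_kE_k\le\sum_kU_k\le2KF.
\end{equation}

\emph{Decreases of $\Phi$.} We bound $Q=\sum_kn_ks_k$. The batches with $F_k\ge n_ks_k/(16K)$ contribute at most $16KF$. If $L_k\ge2s_k$, then $s_{k-1}\ge2s_k$, and $n_{k-1}\ge2n_k$ by (\ref{ass}). Such batches contribute at most $Q/4$.

Consider any other batch, and write $n,s,L$ as before. Then $L<2s$, and Lemma \ref{l2} with $K\ge2$ gives $L>3s/4$. At least $n/2$ of its members have $f_j\le s/(8K)$. Hence $s/(8K)\ge S_1$, and these members have $p_{m_j}\ge p_n+\eta$, where
\[
\eta=P\big(s/(8K)\big)-p_n\ge0.
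\]
It follows that $\Delta''_k\ge n\eta/2$. Applying (\ref{dep}) to the last of these members gives $\frac n2(p_n+\eta)\le L+s/16$, so $n\eta<4s$.

On $[s/8,s)$ we have $v_K(y)\ge y/\eta$. In particular $\eta>0$, since $\Phi(L)$ is finite. The range of integration of $E_k$ contains $[L/2-n\eta/16,\,L/2]$. This interval lies in $[s/8,s)$ and its midpoint exceeds $s/4$. Thus $E_k\ge ns/64$.

By (\ref{budget}), $Q\le16KF+Q/4+128KF$, that is, $Q\le192KF$. Since $L_{k+1}\le s_k$, inequality (\ref{master}) gives $F^{(1,b)}\le(5+720K)F$.
\end{proof}

\section{Lower bounds for various classes of policies}\label{s4}
Fix $\beta\le b$ and an integer $K$ with $10^6\le K<\Gamma_\beta$. We construct an input in two parts. A sequence of \emph{rounds} makes the policy fall behind, and a \emph{stream} then converts its lag into delay.

\subsection{Choice of the batch sizes}
For $20\le n\le\beta$ put $n^+=\min(\lfloor1.1n\rfloor,\beta)$ and $\delta_n=n(p_n-p_{n^+})$. Since $\lfloor1.1n\rfloor\ge1.05n$, the members of the \emph{chain} $n,n^+,n^{++},\dots$ that are smaller than a given $m\le\beta$ have sum at most $21m$. Given a size $x$, we write
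\[
u=x^+,\qquad p=p_u,\qquad\omega(n)=S_n-np,\qquad\delta=\delta_x=\omega(x),\qquad d=\delta/100.
\]
Let $h$ be the largest integer in $[0,x]$ with $\omega(h)\le d$.

\begin{lemma}\label{l3}
There are a size $x$ with $\delta>0$ and a number $y\in[KS_1,2S_x)$ such that $1\le h\le x/100$ and
\begin{equation}\label{gain}
V_{K/2}(y)\ge KA/84,\qquad\text{where }A=xS_x\max(1,y/\delta).
\end{equation}
If $\delta<y/84$, then $h\ge10^{-4}x$. If $\delta<y/84$ and $\beta=\infty$, then also $\omega(2x)\ge-8400d$.
\end{lemma}
\begin{proof}
Let $x_0<m\le\beta$ and $J$ violate (\ref{index}). Then $S_{x_0}>KS_1$, so $x_0>K$. The members $x_i<m$ of the chain from $x_0$ satisfy $\sum_i\delta_{x_i}\ge x_0(p_{x_0}-p_m)$. Cut $J$ into pieces of lengths at most $\delta_{x_i}$. For some $x=x_i$, the corresponding piece $J'\subset[0,S_x]$ has $\int_{J'}v_K>KxS_x/21$. If $\sup J'\le2\delta_x$, take $y=\sup J'$. Then (\ref{gain}) holds and $\delta\ge y/2$.

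Otherwise there is $y\in J'$ with $y>\delta_x$ and $v_K(y)>KxS_x/(21\delta_x)$. Put
\[
\mu_n=\frac{\min(\delta_n,y)}{nS_n},\qquad\text{so that}\qquad\eta:=P(y/K)-P(y)<21y\mu_x/K.
\]
If $21y/K\le S_n\le y/2$, then $p_n\le P(y/K)$ and $p_{n^+}\ge P(y)$, so $\mu_n\le\eta/S_n<\mu_x$. Now replace $x$ by a maximizer of $\mu_n$ among the sizes $20\le n\le\beta$ with $S_n\ge21y/K$. A maximizer exists even if $\beta=\infty$, since $\mu_n\to0$. The new $x$ has $S_x>y/2$, and the bound on $\eta$ still holds. On $[y/2,y]$ we have $v_{K/2}\ge y/(2\eta)$. Thus $V_{K/2}(y)\ge Ky/(84\mu_x)$, which is (\ref{gain}).

In both cases $x>K/2$. For $n\le x$ we have $\omega(n)\ge n\delta/x$, so $h\le x/100$. If $\delta\ge y/84$, then $\omega(1)\le S_1\le y/K\le d$, so $h\ge1$.

Let $\delta<y/84$. Then $x$ is the maximizer above, and $\kappa=\delta/S_x<1/42$. For $10^{-4}x\le n\le\min(2x,\beta)$ we have $S_n\ge21y/K$, and hence $\min(\delta_n,y)\le\delta nS_n/(xS_x)\le4\delta<y$. This gives
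\[
p_{n^+}\ge p_n(1-\kappa n/x).
\]
Multiplying along the chain from $n_0=\lceil10^{-4}x\rceil$ yields $p_x\ge(1-21\kappa)p_{n_0}$. Hence $p_{n_0}-p_x\le42\delta/x$ and $\omega(n_0)\le43n_0\delta/x\le d$, so $h\ge n_0$. If $\beta=\infty$, the chain from $x$ yields $p_{2x}\ge(1-42\kappa)p_x$, so $\omega(2x)\ge-84\delta$.
\end{proof}

Fix these $x$ and $y$. The function $\omega$ is subadditive, non-negative for $n\le u$, and non-positive and non-increasing for $n\ge u$. It also satisfies $\omega(n+1)\ge\omega(n)-p$. Finally, $\omega(n)/n$ is non-increasing and $\omega(n)>d$ for $h<n\le x$, so
\begin{equation}\label{om}
\omega(n)\ge d/4\qquad(h/2\le n\le x).
\end{equation}

\subsection{Creation of a lag}
In the rest of this section the \emph{lag} of a schedule at a given time is $\ell=\varrho+qp$. Here $\varrho$ is the remaining service time and $q$ is the number waiting, both taken before any arrival or start at that time. The \emph{waste} in a period is the idle time plus the sum of $\omega(n)$ over the batches started in it. Over any period,
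\begin{equation}\label{bal}
\text{change in lag}=p\cdot(\text{number of arrivals})-\text{length}+\text{waste}.
\end{equation}

Fix an integer $w$ with $5u/4\le w\le\min(1.9x,b)$. A round begins with the arrival of $u$ customers, say at time $0$, and is of one of two types.
\begin{itemize}
\item A \emph{short} round has no further arrivals and lasts $S_u$. It can be served as one batch.
\item In a \emph{long} round, $w+h-u$ more customers arrive at time $S_h$, and the round lasts $S_h+S_w$. It can be served as a batch of size $h$ followed by one of size $w$.
\end{itemize}
Let $N$ be the number of customers that a given schedule starts in $[0,S_h)$. A policy must choose $N$ before it learns the type of the round.

\begin{lemma}\label{l4}
Let $z$ be an integer with $0\le z\le h/2$, and let a round begin with lag $\ell\le zp$. Then it ends with lag at least $\min(xp/100,\ \ell+X)$, where $X$ is as follows.
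\[
\begin{array}{c|c|c}
&\text{short}&\text{long}\\\hline
N\le x/10&d/4&\omega(w+z)-\omega(w)-dz/h\quad(\text{claimed only for }b=\infty)\\
N>x/10&\omega(w)&9d
\end{array}
\]
\end{lemma}
\begin{proof}
By (\ref{bal}), the lag changes by the waste in a short round, and by the waste minus $\omega(h)+\omega(w)$ in a long round. We have $q\le z$ and $N\le u+q\le w$. The waste $W_0$ in $[0,S_h)$ satisfies
\begin{equation}\label{w0}
W_0\ge\omega(N),\qquad W_0\ge S_h-\varrho-Np=\omega(h)+(h-N)p-\varrho.
\end{equation}
If $N'$ customers are started in the rest of the round, the waste there is at least $\omega(N')$.

\emph{Case 1: $N\le x/10$, short round.} Here $N'\le u+q-N$. If $N\ge h/2$, then $N'\le u$, and the waste is at least $d/4$ by (\ref{om}). If $N<h/2$, then (\ref{w0}) and $\omega(N')\ge-qp$ show that the waste is at least $\omega(h)+hp/2-\ell\ge d/4$.

\emph{Case 2: $N\le x/10$, long round.} Here $N'\le w+h+q-N$, so
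\[
\omega(N')\ge\omega(w+z)-(h+q-N-z)^+p.
\]
If $h+q-N>z$, then by (\ref{w0}) the waste is at least $\omega(h)+\omega(w+z)+zp-\ell$. Otherwise $N\ge h-z$, and $W_0\ge\omega(N)\ge(1-z/h)\omega(h)\ge\omega(h)-dz/h$.

\emph{Case 3: $N>x/10$, short round.} The waste is at least $\omega(N+N')\ge\omega(w)$.

\emph{Case 4: $N>x/10$, long round.} We may assume that at most $x/100$ customers are waiting at the end, since otherwise the lag exceeds $xp/100$. Then $N'\ge w+h-u-x/100>x/10$. Also $N+N'\le w+h+q\le2x$, and $N'\le w$. The smaller of $N$ and $N'$ lies in $(x/10,x]$, where $\omega\ge10d$. The larger is at most $w$. So the waste is at least $10d+\omega(w)$, while $\omega(h)\le d$.
\end{proof}

\subsection{Conversion of the lag into delay}
\begin{lemma}\label{l5}
Let $K'\ge8$, $0<\zeta<S_u/2$ and $0<H_0\le V_{K'}(4\zeta)/16$, with $H_0$ finite. There are a finite stream of arrivals starting at time $0$ and a number $H\ge H_0$ with the following properties. From an empty system, the stream can be served with total sojourn time at most $4H/K'$. In any schedule with lag at least $\zeta$ at time $0$, its total sojourn time is at least $H$.
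\end{lemma}
\begin{proof}
Put $y_1=\zeta$. While $4y_g\ge K'S_1$, let $r_g$ be the largest size with $S_{r_g}\le4y_g/K'$, and put
\[
\eta_g=p_{r_g}-P(2y_g)\ge0,\qquad y_{g+1}=y_g-r_g\eta_g\ge y_g/2.
\]
On $[4y_{g+1},4y_g]$ we have $v_{K'}\le4y_g/\eta_g$, so the integral of $v_{K'}$ over this interval is at most $16r_gy_g$. If the recursion stops, it follows that $\sum_gr_gy_g\ge V_{K'}(4\zeta)/16$. If it does not stop, the sum diverges. Keep finitely many initial terms, with sum $H\ge H_0$.

Group $g$ consists of $r_g$ customers and arrives at time $\sum_{i<g}S_{r_i}$. Serving each group on arrival costs $\sum_gr_gS_{r_g}\le4H/K'$.

Now take a schedule with $\varrho+qp\ge\zeta$. Number the $q$ old customers and then those of the stream $1,2,\dots$. Let $C_j$ be their departure times, and put $C_0=\varrho$. For an old customer put $a_j=0$, $y(j)=\zeta$ and $\phi_j=p$. For a member of group $g$ put $y(j)=y_g$ and $\phi_j=P(2y_g)$. Since $2\zeta<S_u$, we have $\phi_i\le P(2y(j))$ for all $i\le j$. Let
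\[
T_j=\zeta-qp+\sum_{i\le j}\phi_i.
\]
The $i$th member of group $g$ has $T_j=a_j+y_g+iP(2y_g)$. Hence $T_j\le a_j+2y(j)$ for all $j\ge1$.

We claim that $C_j\ge T_j$. This holds for $j=0$. If $j$ is the $n$th member of its batch, then $C_j\ge\max(C_{j-n},a_j)+S_n$. If $S_n>2y(j)$, the claim follows at once. Otherwise $p_n\ge P(2y(j))$, and $C_j\ge T_{j-n}+np_n\ge T_j$ by induction. So each member of group $g$ stays at least $y_g$, and the total is at least $H$.
\end{proof}

\subsection{The lower bounds}
\begin{theorem}\label{t2}
There is an absolute constant $c>0$ such that the following hold under (\ref{ass}).
\begin{itemize}
\item[(i)] The $(1,b)$ rule has $\RR\ge c\,\Gamma_b$.
\item[(ii)] Every deterministic policy has $\RR\ge c\,\Gamma_{\lfloor4b/5\rfloor}$.
\item[(iii)] If $b=\infty$, every randomized policy has $\RR\ge c\,\Gamma_\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
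Take $\beta=b$, $\lfloor4b/5\rfloor$ and $\infty$, respectively. Since $\RR\ge1$, it suffices to prove $\RR\ge cK$ for all integers $K<\Gamma_\beta$ that exceed an absolute constant. All implied constants below are absolute.

Put $\sigma=10^{-9}$ and $z=\lfloor\sigma y/p\rfloor$. Since $K\le y/p\le2.2x$, for large $K$ we have $\sigma y/2\le zp\le\sigma y$ and $z\le2.2\sigma x$. In particular $z\le h/2$ if $\delta<y/84$. We first show that $O(\max(1,y/\delta))$ rounds produce a lag of at least $c_1y$ with probability at least $10^{-3}$, for an absolute $c_1\in(0,1/4]$.

(i) Here we use a simpler round, of length $S_h+S_u$. In it, $x$ customers arrive at time $0$ and $u+h-x$ at time $S_h$. They can be served in batches of sizes $h$ and $u$. Suppose the rule begins the round with nobody waiting and lag $\ell<S_h$. It starts the first group at $\ell$, and the second at $\ell+S_x<S_h+S_u$. It ends with nobody waiting and with lag
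\[
\ell+\omega(x)+\omega(u+h-x)-\omega(h)\ge\ell+99d.
\]
If $\delta\ge y/84$, one round suffices. Otherwise $zp<S_h$, and we repeat the round until the lag reaches $zp$.

(ii) Take $w=\lceil5u/4\rceil\le b$. Make each round short if $N\le x/10$ and long otherwise. If $\delta\ge y/84$, Lemma \ref{l4} with $z=0$ gives lag at least $d/4$ after one round; note that $\delta\le S_u-xp\le xp/10$.

Otherwise we repeat the rounds. Whenever the lag exceeds $zp$ at the end of a round, we reduce it to $zp$ by deleting waiting customers and counting the last part of the current service as idle time. We keep all starting times of the policy, and define $N$ and the lag from this modified schedule. The modification does not use the future and increases no sojourn time. By Lemma \ref{l4}, the lag reaches $zp$ within $\lceil4zp/d\rceil$ rounds.

(iii) Choose the types independently, each short with probability $10^{-3}$. Let $\theta\le1/84$ be a small absolute constant, fixed below. If $\delta\ge\theta y$, one round with $w=\lceil5u/4\rceil$ gives lag at least $d/4$ with probability at least $10^{-3}$.

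Let $\delta<\theta y$. The range allowed for $w$ contains at least $x/(4z)$ consecutive blocks of length $z$, and $\omega$ falls by at most $8400d$ over it. So we can choose $w$ with $\omega(w)-\omega(w+z)\le33600\,dz/x$. The upper right entry in Lemma \ref{l4} is then at least $-10^{-4}d$, and the lower left entry is at least $-8400d$. For either row, therefore, $X$ has mean at least $10^{-4}d$ and $|X|\le10^4d$.

Reduce the lag as in (ii), and put $Z=zp-\ell\in[0,zp]$. Its next value satisfies $Z'\le(Z-X)^+$, so
\[
E[Z'^2]\le\Big(1-\frac{2\cdot10^{-4}d}{zp}\Big)E[Z^2]+10^8d^2.
\]
After a fixed number $O(zp/d)$ of rounds, $E[Z^2]\le(zp)^2/16+10^{12}d\,zp$. As $d/(zp)\le\theta/(50\sigma)$, we can fix $\theta$ so that this is at most $(zp)^2/8$. The lag is then at least $zp/2$ with probability at least $1/2$.

In all three cases we now append the stream of Lemma \ref{l5}, with $\zeta=c_1y$ and $K'=2c_1K\ge8$. By (\ref{scale}) and (\ref{gain}) we may take $H\ge c_1^2KA/84$. The expected total sojourn time under the policy is at least $10^{-3}H$. Each round has at most $2x$ customers, lasts at most $3S_x$, and can be cleared by its end. Hence $F^*\le O(A)+4H/K'=O(H/K)$ for every realization of the input, and some realization has ratio at least $cK$.
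\end{proof}

\section{Mean sojourn time under Markovian arrivals}\label{s5}
In a D-$MAP$, a finite irreducible phase chain makes one transition per slot, and each transition carries at most one arrival \cite{gupta}. For an infinite arrival sequence, let $W^\pi$ be the upper limit, as $M\to\infty$, of the mean sojourn time of the first $M$ customers. Let $W^*$ be its infimum over all schedules.

\begin{theorem}\label{t3}
Assume (\ref{ass}), let $b<\infty$, and let the $S_n$ be integers. On every sample path of every D-$MAP$, $W^{(1,b)}\le750\,\Gamma_bW^*$. If $S_1\ge b$, there is a periodic D-$MAP$ with $W^*<\infty$ such that
\[
\min_{1\le a\le b}W^{(a,b)}\ge c'\,\Gamma_bW^*,
\]
where $c'>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Given $M$, cut the sequence at the end of the batch in which the rule serves customer $M$. This keeps fewer than $M+b$ customers and does not change their treatment by the rule. Theorem \ref{t1} now gives the upper bound.

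For the lower bound we may assume that $\Gamma_b$ is large. Repeat the construction of Theorem \ref{t2}(i) with two changes. Spread each group over consecutive slots, beginning at its epoch, and add one customer at time $-1$. The groups have size at most $b$ and are at least $S_1$ apart, so they do not overlap. The extra customer gives an initial lag $S_1-1\in[b-1,S_h)$. Thus every group of a round has fully arrived when the rule starts it, and the lag grows as before. Spreading the stream lowers the bound $H$ by at most $b\sum_gr_g\le4H/K'\le H/2$. The reference schedule can be postponed by $b$ slots, with the extra customer served last. This multiplies its cost by at most a constant.

Append two single arrivals, with gaps of $G$ slots before, between and after them, and repeat the whole pattern periodically. The result is a D-$MAP$ with a cyclic phase chain. For large $G$, the $(1,b)$ rule and the reference schedule begin every period empty, so their ratio is at least a constant times $\Gamma_b$. If $a\ge2$, some customer waits through one of the last two gaps of every period. Taking $G$ large completes the proof.
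\end{proof}

The index is unchanged when all $S_n$ are multiplied by a constant, so the condition $S_1\ge b$ only asks that slots be short. The number of phases depends on the service times. On this D-$MAP$, a controller that knows the current phase can follow the reference schedule.

\section{Some special cases}\label{s6}
\subsection{Convex time per customer}
\begin{theorem}\label{t4}
If (\ref{ass}) holds and $p_n$ is convex in $n$, then $\Gamma_b\le3$.
\end{theorem}
\begin{proof}
Take $x,m,J$ as in (\ref{index}), with $p_x>p_m$, and take $y\in J$ with $3S_1\le y<S_x$. Let $n<x$ and $r$ be the largest sizes with $S_n\le y$ and $S_r\le y/3$. From $3rp_r\le y<(n+1)p_n$ we get $3r\le n$. Put $\lambda=(p_r-p_n)/(n-r)$. Convexity gives $p_n\le p_x+\lambda x$ and $0<p_x-p_m\le\lambda(m-x)$. Hence
\[
v_3(y)\le\frac{(n+1)p_n}{\lambda(n-r)}\le\frac{2p_x}{\lambda}+2x,\qquad|J|\le\min\{x\lambda(m-x),\,S_x\}.
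\]
Therefore $\int_Jv_3\le2(m-x)S_x+2xS_x\le2mS_m$.
\end{proof}

\subsection{Two cases with small constants}
The second case below compares the rule with a slightly slower server, in the manner of Kalyanasundaram and Pruhs \cite{kp}.
\begin{theorem}\label{t5}
Assume (\ref{ass}). The following hold for every input and every $b\le\infty$.
\begin{itemize}
\item[(i)] If $S_n$ is strictly increasing and the polygon through the points $(S_n,p_n)$ is the graph of a convex function $g$, then $F^{(1,b)}\le8.75\,F^*$.
\item[(ii)] For $\eps>0$, let $F^*_\eps$ be the optimum for the service times $(1+\eps)S_n$. Then $F^{(1,b)}\le(5+3.75/\eps)F^*_\eps$.
\end{itemize}
\end{theorem}
\begin{proof}
We use the notation of Section \ref{s3}. Suppose $\varphi\ge0$ is non-decreasing and finite on $[0,\max_kL_k]$, and that in this range
\begin{equation}\label{mult}
\varphi(y)\big(p_n-(1+\eps)p_m\big)\le\gamma(1+\eps)S_m-y\qquad\text{whenever }0<y\le S_n.
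\end{equation}
Let $\Psi(L)=\int_0^L\varphi$. If $L_{k+1}>0$, convexity of $\Psi$ and Lemma \ref{l1} give
\[
\Psi(L_{k+1})-\Psi(L_k)\le\varphi(L_{k+1})\Delta_k\le\gamma F_k-n_kL_{k+1}.
\]
The outer inequality also holds if $L_{k+1}=0$. Summing gives $\sum_kn_kL_{k+1}\le\gamma F$, so $F^{(1,b)}\le(5+3.75\gamma)F$ by (\ref{master}).

(i) Take $\eps=0$ and $\gamma=1$. Put $\varphi(y)=0$ for $y\le S_1$, and $\varphi(y)=1/|g'(y-)|$ otherwise. For $S_1<y\le S_n$ we have $p_n\le g(y)$ and $p_m\ge g(y)-|g'(y-)|(S_m-y)$, which gives (\ref{mult}). If $g$ becomes constant at $S_{n_0}$, then $\Delta_k\le0$ whenever $n_k\ge n_0$. By Lemma \ref{l1} all $L_k$ are then at most $S_{n_0}$, so $\varphi$ is finite where it is needed.

(ii) Take $\gamma=1/\eps$ and $\varphi(y)=x/\eps$, where $x$ is the least size with $S_x\ge y$. For $n\ge x$, the quantity $x(p_n-(1+\eps)p_m)$ is at most $-\eps S_x$ if $m\le x$. It is at most $S_x\le(1+\eps)S_m-\eps S_x$ if $m>x$. This gives (\ref{mult}).
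\end{proof}
Part (i) covers $S_n=\tau+\alpha n$ with $\tau\ge0$ and $\alpha>0$, $S_n=n^\alpha$ with $0<\alpha\le1$, and $S_n=\log(1+n)$.

\subsection{Negative binomial service times}
Let each slot be successful independently with probability $\nu$. Let a batch of size $n$ require $S_n$ successful slots, where the integers $S_n$ satisfy (\ref{ass}).
\begin{theorem}\label{t6}
Fix an input with integer epochs. Let $\pi$ be any control that knows the whole input and the outcomes of past slots, but not those of future slots. Then $E[F^{(1,b)}]\le750\,\Gamma_b\,E[F^\pi]$.
\end{theorem}
\begin{proof}
Run both systems on the same outcomes, and measure time in successful slots. On this clock the service times are deterministic, and the rule keeps the two properties used in Section \ref{s3}. So Theorem \ref{t1} holds on each path. Whether a customer is present at the start of a slot is independent of the outcome of that slot. Hence the change of clock multiplies each expected sojourn time by $\nu$.
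\end{proof}

\section{Examples}\label{s7}
In these examples $B\ge2$ is an integer. The service times are concave and satisfy (\ref{ass}).

\begin{example}
A loss of order $b$: $S_n=\min(n,B)$ and $b=2B$.
\end{example}
\noindent Here $v_K=\infty$ on $[K,B)$, so $\Gamma_\beta\ge B$ for every $\beta>B$. By Theorem \ref{t2}, every deterministic policy has a worst ratio of order at least $b$.

For the rule this can be seen directly. Let $B$ customers arrive at time $0$, another $B$ at time $1$, and then one at each of the times $B+1,B+2,\dots$. A schedule that idles for one slot serves the first $2B$ customers together, and every later customer stays one slot. The rule serves batches of size $B$ forever, with mean sojourn time tending to $(3B-1)/2$. For $b=64$ the ratio tends to $47.5$.

Now let $1/B\le\eps\le1/4$, multiply all epochs by $1+\eps$, and keep $\lfloor B/(2\eps)\rfloor$ single arrivals. Under the rule the $i$th of these leaves no earlier than $2B+i$, and so stays at least $B/4$. As $F^*_\eps=O(B^2)$, the order $1/\eps$ in Theorem \ref{t5}(ii) cannot be improved.

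\begin{example}
A loss of order $\sqrt b$ with strictly decreasing $p_n$: $S_n=1+\min(n,B)$ and $b=2B$.
\end{example}
\noindent For $2\le y<B+1$ we have $P(y)=1+1/\lfloor y-1\rfloor$. Hence, for $K\ge2$,
\[
y^2/(3K)\le v_K(y)\le2y^2/K\qquad(2K\le y<B+1).
\]
For $m\le B$, condition (\ref{index}) holds with $K\ge3$ by the proof of Theorem \ref{t4}. For $m>B$ it holds when $K^2\ge B+1$. For $x=B$, $m=2B$ and $J=[(B+1)/2,B+1]$ it forces $K^2\ge7B/144$. Thus $\sqrt B/5\le\Gamma_b\le\sqrt B+3$.

\begin{example}
In Theorem \ref{t2}(ii), $\Gamma_{\lfloor4b/5\rfloor}$ cannot be replaced by $\Gamma_b$: $S_n=\min(n,B)$ and $b=B+1$.
\end{example}
\noindent Again $\Gamma_b\ge B$. Let $\pi$ serve a full batch when one is available, and a single customer otherwise. We show that $\RR(\pi)\le15$.

Let $U$ be the remaining service time plus the number waiting under $\pi$, and let $U^*$ be the same quantity for an optimal schedule. The difference $U-U^*$ falls by $1$ when $\pi$ starts a full batch. While positive, it rises only when the optimal schedule starts a full batch, and then by $1$.

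Suppose such a rise occurs at time $T$, from a value of at least $1$. Then $U\ge b+1$. Either $\pi$ has more than one unit of service left, or at least $b$ customers are waiting. In both cases $\pi$ starts a full batch in $(T+1-B,T+1]$. These windows are disjoint for different $T$. A period with $U-U^*\ge1$ begins at a value below $2$, and all its later rises except the first and last are offset within it. Hence $U-U^*\le4$.

The busy time of $\pi$ is at most the number of customers, so $\int U\le\int U^*+4F^*\le5F^*$. A batch of size $n\in\{1,b\}$ has $nS_n\le3S_n^2/2$, and therefore $F^\pi\le3\int U\le15F^*$.

\section{Conclusion}
For deterministic service times satisfying (\ref{ass}), we have determined the worst-case price of the general bulk service rule up to absolute constants. It is bounded when the time per customer is convex in the batch size, and it can be proportional to the capacity otherwise. With unlimited capacity, no policy has a worst ratio smaller by more than an absolute constant factor.

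Several questions remain open. The constants are far from sharp, and the constant $c$ in Theorem \ref{t2} is very small. For finite $b$, the best ratio of a deterministic policy is only located between $c\,\Gamma_{\lfloor4b/5\rfloor}$ and $750\,\Gamma_b$, and randomized policies are not covered. We have not treated general service-time distributions, or the worst case over D-$MAP$s with a bounded number of phases.

\end{document}
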